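# Optimal Data Allocation in Distributionally Robust Multi-Task Reinforcement Learning via Random Dwell Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive task sampling aims to solve many reinforcement learning (RL) tasks with little data by favoring tasks whose returns fall short of given reference values. Its convergence guarantee assumes a low-regret learner and does not count episodes. We determine the number of episodes that the problem requires. Consider $k$ tabular tasks with unknown, unrelated dynamics, returns in $[0,1]$, and known reference returns. Let $X_1\ge\dots\ge X_k$ be their sizes (states × actions × horizon). To match within $\epsilon$ the best worst-task return gap of a class of $2^d$ policies, where $d\ge\log_2X_1$,

$$\widetilde\Theta\Big(\big(X_1+\dots+X_{\min\{d,k\}}+k\big)\big/\epsilon^2\Big)$$

episodes are necessary and sufficient in the worst case. The output may be randomized and task-conditioned. If the allocation is non-adaptive or the references are hidden, the sum runs over all $k$ tasks. The upper bound rests on a new on-policy learner that stays on each sampled task for a heavy-tailed random number of episodes. Using $O(\log T)$ episodes per round on average, it has expected regret $\widetilde O(\sqrt{XdT})$ against any sequence of $T$ unknown MDPs of size at most $X$. With one episode per round, the worst-case regret is known to be exponential in the horizon. Our guarantees concern data, not computation.

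## 1 Introduction

One reason to train a single agent on many tasks is to avoid paying for each task separately. Corrado, Huang and Hanna (2026) argue that this saving depends on how interactions are divided among tasks. They ask for a policy that meets a reference return in every task, and relax this to minimizing the largest *return gap*. Their algorithm, DRATS, samples tasks with large gaps more often.

Their analysis leaves open how much data this approach needs. It assumes a learner with $O(\sqrt T)$ regret against arbitrary task weights, and suggests that REINFORCE is such a learner. The regret bound for gradient descent needs convexity, which return gaps generally lack. There is also a statistical obstacle. When the MDP can change after every episode, every learner has worst-case regret exponential in the horizon (Tian et al., 2021). Learning a separate model of each task avoids this obstacle, but pays for all $k$ tasks.

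We show that a change in data collection removes the obstacle. After drawing a task, the agent stays on it for about $2^j$ episodes with probability about $2^{-j}$. Most visits are short, and the rare long visits correct their bias. The resulting regret does not depend on the number of tasks.

This leads to the following minimax episode counts, up to logarithmic factors. They hold for tabular tasks of sizes $X_1\ge\dots\ge X_k\ge64$, a class of at most $2^d$ policies with $d\ge\log_2X_1$, and $\epsilon\le1/64$.

| Data collection | Episodes |
|---|---|
| Equal allocation, with any objective reweighting | $kX_1/\epsilon^2$ |
| Best non-adaptive allocation | $\sum_{i\le k}X_i/\epsilon^2$ |
| Adaptive, references equal to the unknown optimal returns | $\sum_{i\le k}X_i/\epsilon^2$ |
| Adaptive, references known | $\big(\sum_{i\le\min\{d,k\}}X_i+k\big)/\epsilon^2$ |

We contribute the following.

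1. We construct a low-regret learner for arbitrary sequences of unknown tabular MDPs that can be replayed (Theorem 4.2). Combined with return-gap sampling, and with separate training on the $d$ largest tasks, it attains the last row of the table (Theorem 4.3 and Corollary 4.4).
2. We prove matching lower bounds for every row (Theorem 5.1). Adaptive sampling and known references are therefore both needed for the saving.
3. We show that sharing an optimal policy is worth much less in RL than in supervised learning. About $S$ two-action tasks on the same $S$ states can require $\widetilde\Omega(S^2/\epsilon^2)$ episodes, although one such task needs only $\widetilde O(S/\epsilon^2)$ (Theorem 5.2).
4. We extend the learner to large state spaces, given a realizable finite model class and bounded coverability (Theorem 4.5). We also extend it to continuous task sets, for the KL-regularized objective at a fixed temperature (Theorem 4.6).

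## 2 Related Work

**Distributionally Robust Optimization.** In supervised learning, $k$ distributions and $2^d$ hypotheses require $\widetilde\Theta((d+k)/\epsilon^2)$ samples when the learner chooses where to sample (Haghtalab et al., 2022). See Blum et al. (2017) for the realizable case, and Peng (2024) and Zhang et al. (2024) for VC classes. We use the two-player scheme of this literature (Sagawa et al., 2020; Soma et al., 2022; Haghtalab et al., 2022). There, one sample gives an unbiased loss estimate for every hypothesis. A generative model provides the same in RL (Ng and Jordan, 2000), but ordinary episodes do not, and trajectory importance weights have variance exponential in the horizon. Hanashiro et al. (2026) show that unknown Bayes errors cost a factor of $k$ in classification. Theorem 5.1(b) is an RL counterpart.

**Multi-Task RL.** Most guarantees assume shared structure, such as a few underlying models (Brunskill and Li, 2013) or common dynamics (Chen and Zhang, 2026). Malik et al. (2021) study tasks with a common optimal policy, and Rajaraman et al. (2026) analyze adaptive prompt selection under realizability and coverage. For unrelated tabular tasks, training separately costs $\widetilde O(\sum_iX_i/\epsilon^2)$ episodes (Zhang et al., 2023). For the average return, Ye et al. (2023) sample $O(d/\epsilon^2)$ tasks and learn each of them, which takes order $\epsilon^{-4}$ episodes. Theorem 4.6 needs only $\widetilde O(Xd/\epsilon^2)$. To our knowledge, the minimax cost of the worst-task problem was not known.

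**Adversarial MDPs.** Arbitrary transitions are statistically tractable when they are revealed after each round (Abbasi-Yadkori et al., 2013). With one episode of feedback, exponential lower bounds hold (Tian et al., 2021; Kwon et al., 2021). Positive results restrict the amount of change (Jin et al., 2023) or the number of adversarial steps (Schlisselberg et al., 2026). We leave the MDPs unrestricted and allow the learner to replay them.

**Estimation Techniques.** The random dwell time is a multilevel Monte Carlo construction (Rhee and Glynn, 2015; Blanchet and Glynn, 2015). Such constructions have been used to debias robust objectives (Levy et al., 2020) and robust Bellman updates (Liu et al., 2022). Our evaluator treats unvisited triples optimistically, as R-max does (Brafman and Tennenholtz, 2002). Its stepwise error decomposition follows the analysis of plug-in off-policy evaluation (Yin and Wang, 2020). The new ingredient is an error bound averaged over the learner's own policy distribution, which holds at every sample size and needs no exploration policy.

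## 3 Preliminaries: Multi-Task Reinforcement Learning

Task $i\in[k]$ is an episodic MDP with $S_i$ states, $A_i$ actions, horizon $H_i$ and a fixed start state. A random start can be modeled by one extra step. The *size* of the task is $S_iA_iH_i$, the number of triples $x=(h,s,a)$. At $x$, the environment draws a nonnegative reward and, independently, a next state. We call this pair the *outcome* and write $P_x$ for its unknown law. The total reward lies in $[0,1]$ on every possible trajectory. No relation among the tasks is assumed.

A policy may randomize and may depend on the history and the task index. Its expected return in task $i$ is $J_i(\pi)$. We are given a class $\Pi$ with $|\Pi|\le2^d$, for an integer $d\ge1$. A mixture $\nu\in\Delta(\Pi)$ draws one policy at the start of each episode. Given references $J_i^{\rm ref}\in[0,1]$, define

$$\gamma_i(\nu)=J_i^{\rm ref}-J_i(\nu),\qquad g_i(\nu)=\max\{\gamma_i(\nu),0\},\qquad \mathrm{OPT}=\min_{\nu\in\Delta(\Pi)}\max_i g_i(\nu).$$

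Here $g_i$ is the return gap of Corrado et al. Their benchmark minimizes over single policies, so it is at least $\mathrm{OPT}$. An instance is *feasible* if some $\pi\in\Pi$ has gap zero in every task.

An algorithm knows $\Pi$, the references, and each task's states, actions and horizon. It repeatedly selects a task and runs an episode. It then outputs a policy $\hat\pi$, which need not belong to $\Delta(\Pi)$. It is *$\epsilon$-accurate* if

$$\mathbb E\max_i g_i(\hat\pi)\le\mathrm{OPT}+\epsilon .$$

Its *cost* is its expected number of episodes. The notation $\widetilde O$, $\widetilde\Omega$, $\widetilde\Theta$ hides factors polylogarithmic in the sizes, $k$, $d$, $T$ and $1/\epsilon$.

## 4 DRATS with Random Dwell Times

We first estimate the return of every policy from on-policy episodes. We then randomize the number of episodes, so that the estimate has both small bias and small expected cost.

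### 4.1 Evaluating All Policies from On-Policy Data

Fix a task of size at most $X$ and a mixture $\mu$, and write $\ell(\pi)=1-J(\pi)$. Run $n$ independent episodes with $\mu$, and let $m(x)$ count the visits to $x$. These episodes define an *empirical process*:

- At a triple with $m(x)>0$, it draws one of the recorded outcomes uniformly at random.
- At a triple with $m(x)=0$, it stops.

Let $\hat\ell_n(\pi)\in[0,1]$ be the expectation, when $\pi$ is run in this process, of

$$(1-\text{total reward})\cdot\mathbf 1\{\text{the process does not stop early}\}.$$

**Lemma 4.1.** *For every $n\ge1$ and $\pi\in\Pi$, we have $\mathbb E\hat\ell_n(\pi)\le\ell(\pi)$. Moreover,*

$$\langle\mu,\ \ell-\mathbb E\hat\ell_n\rangle\le\frac{8X\ln(en)}{n},\qquad \mathbb E\langle\mu,(\hat\ell_n-\ell)^2\rangle\le\frac{16X\ln(en)}{n}.$$

*Proof.* See Appendix A. ∎

Policies that $\mu$ covers poorly may be evaluated badly, but their bias is optimistic. The learner therefore keeps them, and they explore once their weight has grown.

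### 4.2 Random Dwell Times

A bias of $\epsilon$ calls for about $X/\epsilon$ episodes, which is too many to spend in every round. Fix a maximum dwell time $N=2^L$ with $L\ge1$. Let $p_j=2^{-j-1}$ for $0\le j<L$ and $p_L=2^{-L}$. Draw $G$ from $p$, run $2^G$ episodes, and set

$$z=\frac{\hat\ell_{2^G}-\hat\ell_{2^{G-1}}}{p_G}.\tag{1}$$

The second estimate uses the first half of the episodes, and $\hat\ell_{1/2}:=0$. The expectation telescopes to $\mathbb Ez=\mathbb E\hat\ell_N$, while the expected number of episodes is only $1+L/2$.

> **Algorithm 1: DRATS with Random Dwell Times**
>
> **Inputs:** number of rounds $T$, maximum dwell time $N$, step sizes $\lambda$ and $\alpha$.
>
> Let $\mu_1$ be uniform on $\Pi$ and $q_1$ uniform on $[k]$. For $t=1,\dots,T$:
>
> 1. Draw a task $i_t\sim q_t$.
> 2. Draw $G\sim p$ and run $2^G$ episodes on task $i_t$, each with a fresh policy from $\mu_t$.
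> 3. Compute $z_t$ by (1) and set $\mu_{t+1}(\pi)\propto\mu_t(\pi)e^{-\lambda z_t(\pi)}$.
> 4. Let $R_t$ be the return of the first episode. Set $q_{t+1,i}\propto q_{t,i}e^{-\alpha u_{t,i}}$, where
> $$u_{t,i}=\frac{1+R_t-J^{\rm ref}_{i_t}}{2}\cdot\frac{\mathbf 1\{i=i_t\}}{q_{t,i}+\alpha}.$$
>
> **Output:** $\bar\mu=\frac1T\sum_t\mu_t$.

We call lines 2–3 *the learner*. Line 4 is the mirror ascent step of DRATS without its KL penalty. It estimates the gaps by implicit exploration (Neu, 2015).

### 4.3 Convergence Analysis

The first result supplies a low-regret learner. The task may be new in every round.

**Theorem 4.2 (Regret of the learner).** *Let $T\ge Xd$. In each round, let a task of size at most $X$ be chosen by any rule that depends on the past. Let $N$ be the smallest power of two that is at least $2\sqrt{TX/d}\,\ln(eT)$, and let $\lambda=1/N$. Then the learner uses $O(\ln(eT))$ episodes per round in expectation, and for every fixed $\nu\in\Delta(\Pi)$,*

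$$\mathbb E\sum_{t=1}^T\big(J_{i_t}(\nu)-J_{i_t}(\mu_t)\big)=O\big(\sqrt{XdT}\,\ln(eT)\big).$$

The dwell time is independent of the task. Charging regret for every episode instead of every round therefore multiplies the bound by only $1+L/2$.

**Theorem 4.3 (Worst-task guarantee).** *Suppose all $k$ tasks have size at most $X$. With the parameters of Theorem 4.2 and $\alpha=\sqrt{\ln(2k)/(kT)}$, Algorithm 1 satisfies*

$$\mathbb E\max_ig_i(\bar\mu)\le\mathrm{OPT}+O\Big(\sqrt{\tfrac{Xd}{T}}\,\ln(eT)+\sqrt{\tfrac{k\ln(2k)}{T}}\Big).$$

*Hence it is $\epsilon$-accurate at cost $\widetilde O((Xd+k)/\epsilon^2)$.*

This theorem does not require feasibility, and its output is one mixture over $\Pi$ for all tasks. When the sizes differ, it pays to give the largest tasks their own policies.

**Corollary 4.4 (Unequal sizes).** *If task $i$ has size at most $X_i$, where $X_1\ge\dots\ge X_k$, then there is an $\epsilon$-accurate algorithm with cost*

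$$\widetilde O\Big(\big(X_1+\dots+X_{\min\{d,k\}}+k\big)\big/\epsilon^2\Big).$$

*Proofs.* See Appendix B. ∎

### 4.4 Large State Spaces and Continuous Task Sets

Let $d_h^\pi(s,a)$ be the probability that $\pi$ visits $(s,a)$ at step $h$. The *coverability* of a task (Xie et al., 2023) is $\max_h\sum_{s,a}\max_{\pi\in\Pi}d_h^\pi(s,a)$. It can be small even when there are infinitely many states.

**Theorem 4.5.** *Suppose each task has countably many states, actions and reward values, horizon at most $H$, and coverability at most a known $C\ge1$. Suppose also that each task belongs to a known class of at most $M$ models, all with returns in $[0,1]$. The class may differ across tasks. Then, with a likelihood-based evaluator in place of $\hat\ell_n$, Theorems 4.2 and 4.3 hold up to logarithmic factors with $X$ replaced by $H^2C\ln(2M)$.*

Corrado et al. leave continuous task sets to future work. For a task distribution $p_0$ and $\eta>0$, their KL-regularized objective, written with signed gaps, is

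$$\Phi_\eta(\nu)=\max_q\Big\{\mathbb E_{i\sim q}\gamma_i(\nu)-\tfrac1\eta\mathrm{KL}(q\|p_0)\Big\}=\tfrac1\eta\ln\mathbb E_{i\sim p_0}e^{\eta\gamma_i(\nu)}.$$

Signed and clipped gaps agree when no policy in $\Pi$ exceeds a reference. We also set $\Phi_0(\nu)=\mathbb E_{i\sim p_0}\gamma_i(\nu)$.

**Theorem 4.6.** *Let $p_0$ be any distribution over tasks of size at most $X$. Suppose we can draw a task from $p_0$, read its reference, and run episodes on it. For every $\eta\ge0$, some algorithm with cost $\widetilde O\big((1+\eta e^{2\eta})Xd/\epsilon^2\big)$ outputs a mixture $\bar\mu$ with $\mathbb E\Phi_\eta(\bar\mu)\le\min_{\nu\in\Delta(\Pi)}\Phi_\eta(\nu)+\epsilon$.*

*Proofs.* See Appendix C. ∎

## 5 Lower Bounds

Call an allocation *non-adaptive* if the expected number of episodes on each task does not depend on the transition and reward laws. This includes sampling a fixed budget uniformly and reweighting the objective in any way.

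**Theorem 5.1.** *Let $X_1\ge\dots\ge X_k\ge64$, $d\ge\log_2X_1$ and $\epsilon\le1/64$. Consider feasible instances with $|\Pi|\le2^d$ in which task $i$ has size at most $X_i$ and each reference equals the task's optimal return. An algorithm that is $\epsilon$-accurate on all of them has the following worst-case cost.*

*(a) In general,*
$$\Omega\Big(\frac1{\epsilon^2}\Big[\frac{X_1+\dots+X_{\min\{d,k\}}}{\log^2X_1}+k\Big]\Big).$$

*(b) If it is not told the references, $\Omega\big(\sum_{i\le k}X_i/(\epsilon^2\log X_1)\big)$.*

*(c) If its allocation is non-adaptive, $\Omega\big(\sum_{i\le k}X_i/(\epsilon^2\log X_1)\big)$. If the allocation is also equal across tasks, $\Omega\big(kX_1/(\epsilon^2\log X_1)\big)$.*

Part (a) matches Corollary 4.4. Separate training matches parts (b) and (c). This completes the table in Section 1. Part (b) also shows that, in the worst case, no online estimate of the references can replace knowing them.

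Part (a) uses policies that depend on the task index. One might hope that the product of $X$ and $d$ disappears when all tasks share their states and a task-independent optimal policy. In binary classification on $S$ points it does, since $\widetilde O((S+k)/\epsilon^2)$ samples suffice. In RL, a logarithmic horizon already prevents this.

**Theorem 5.2.** *Let $S\ge8$ be a power of two and $\epsilon\le1/64$. Consider $k$ tasks on the same $S$ states, with two actions and horizon $\log_2(2S)$. Let $\Pi$ contain all deterministic Markov policies that ignore the task index. Suppose one policy in $\Pi$ is optimal in every task, and the references are the optimal returns. Every algorithm that is $\epsilon$-accurate on all such instances has worst-case cost*

$$\Omega\big(\min\{k,\ S/\log S\}\cdot S/\epsilon^2\big),$$

*even if it knows the transitions.*

*Proofs.* See Appendix D. ∎

Here $X$ and $d$ are both $\widetilde O(S)$, so Corollary 4.4 is tight up to logarithms whenever $k\le S^2$. In the construction, each task hides a few actions of the common policy behind a search that the other tasks cannot shorten.

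## 6 Limitations

Algorithm 1 maintains a weight for every policy, so its running time is linear in $|\Pi|$. We prove nothing about PPO or other local optimizers. As in the analysis of Corrado et al., the guarantee concerns an average of iterates. Corollary 4.4 also uses known sizes and separate policies for the largest tasks.

The lower bounds are worst-case statements. When $k\le d$, they show that feasibility alone gives at most a polylogarithmic saving over separate training. Tasks with more common structure may allow larger savings. We do not claim that Theorems 4.5 and 4.6 are optimal, and the latter depends exponentially on $\eta$.

## 7 Conclusion

For tabular tasks with known references, the worst-case cost of minimizing the largest return gap is, up to logarithms, the cost of learning the $d$ largest tasks plus the cost of checking the others. Adaptive sampling and reference returns are both necessary for this rate. Return-gap sampling attains it once the largest tasks have their own policies and the time spent on each sampled task is suitably randomized.

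## Appendix A: Analysis of the Evaluator

We prove Lemma 4.1. View the $n$ episodes as running in parallel. Let $\mathcal F_h$ be generated by their sampled policies and their histories up to and including the action at step $h$. For a triple $x$ at step $h$, the count $m(x)$ is $\mathcal F_h$-measurable. Given $\mathcal F_h$, the step-$h$ outcomes are independent, and those at $x$ have law $P_x$. Write $\hat P_x$ for their empirical law.

**Step 1: Decomposing the error.** Fix $\pi$. For a history $\tau$ that ends with the action at step $h$, define:

- $\hat p(\tau)$, the probability that $\pi$ reaches $\tau$ in the empirical process;
- $W(\tau,y)\in[0,1]$, the true expectation of $1-\text{total reward}$ when $\tau$ is followed by outcome $y$ and $\pi$ then continues.

The probability $\hat p(\tau)$ uses only outcomes before step $h$, so it is $\mathcal F_h$-measurable. For a triple $x$ at step $h$, put

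$$\hat d^\pi(x)=\sum_{\tau\text{ ends in }x}\hat p(\tau),\qquad f_x(y)=\sum_{\tau\text{ ends in }x}\hat p(\tau)W(\tau,y)\in[0,\hat d^\pi(x)].$$

Let $Z_h=\sum_xP_xf_x$, summing over triples at step $h$, and let $Z_{H+1}=\hat\ell_n(\pi)$. Then $Z_1=\ell(\pi)$. Advancing the empirical process by one step gives $Z_{h+1}=\sum_{x:m(x)>0}\hat P_xf_x$. Hence $Z_{h+1}-Z_h=\xi_h-\kappa_h$, where

$$\xi_h=\sum_{x:m(x)>0}(\hat P_x-P_x)f_x,\qquad \kappa_h=\sum_{x:m(x)=0}P_xf_x\ge0 .$$

By conditional independence,

$$\mathbb E[\xi_h\mid\mathcal F_h]=0,\qquad \mathbb E[\xi_h^2\mid\mathcal F_h]\le\sum_{x:m(x)>0}\frac{\hat d^\pi(x)^2}{4m(x)}.$$

The total $\kappa=\sum_h\kappa_h$ is at most $\sum_{x:m(x)=0}\hat d^\pi(x)$, now summed over all steps. This sum is the probability of stopping, so $\kappa\le1$. Define

$$w(\pi)=\mathbb E\sum_x\frac{\hat d^\pi(x)}{\max\{m(x),1\}} .$$

We have $\hat\ell_n(\pi)-\ell(\pi)=\sum_h\xi_h-\kappa$, and the $\xi_h$ are martingale differences. Using $\kappa^2\le\kappa$ and $\hat d^\pi(x)\le1$, we obtain

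$$0\le\ell(\pi)-\mathbb E\hat\ell_n(\pi)\le w(\pi),\qquad \mathbb E(\hat\ell_n(\pi)-\ell(\pi))^2\le2\sum_h\mathbb E\xi_h^2+2\mathbb E\kappa\le2w(\pi).\tag{2}$$

**Step 2: Empirical occupancies.** Fix a triple $x$ at step $h_0$. Repeat Step 1 for steps $h<h_0$, with $W$ now equal to the true probability of visiting $x$. The resulting supermartingale starts at the true visit probability $d^\pi(x)$ and ends at $\hat d^\pi(x)$. Thus $\mathbb E\hat d^\pi(x)\le d^\pi(x)$.

**Step 3: Averaging over the mixture.** Let $\hat d=\sum_\pi\mu(\pi)\hat d^\pi(x)\le1$ and $\theta=\sum_\pi\mu(\pi)d^\pi(x)$. Then $\mathbb E\hat d\le\theta$, and $m(x)$ is binomial with parameters $(n,\theta)$. We bound $\mathbb E[\hat d/\max\{m(x),1\}]$ in two cases.

- If $n\theta\le8\ln(en)$, it is at most $\theta\le8\ln(en)/n$.
- Otherwise, the Chernoff bound gives $\Pr(m(x)\le n\theta/2)\le e^{-n\theta/8}\le1/n$. The expectation is then at most $2\mathbb E\hat d/(n\theta)+1/n\le3/n$.

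Summing over at most $X$ triples gives $\langle\mu,w\rangle\le8X\ln(en)/n$. Together with (2), this proves the lemma. ∎

## Appendix B: Convergence Analysis

We use the standard bound for exponential weights (see Auer et al., 2002). Start from the uniform distribution on $n$ elements, and use step size $\lambda$ and losses with $\lambda z_t\ge-1$. Then, for every distribution $\nu$,

$$\sum_t\langle\mu_t-\nu,z_t\rangle\le\frac{\ln n}{\lambda}+\lambda\sum_t\langle\mu_t,z_t^2\rangle.\tag{3}$$

This follows by telescoping the log-normalizer and applying $e^{-v}\le1-v+v^2$ for $v\ge-1$.

**Step 1: One round.** Condition on the past and the current task, and let $V=16X\ln(eN)$. Lemma 4.1 gives $\mathbb E\langle\mu_t,(\hat\ell_n-\ell)^2\rangle\le V/n$ for all $n\le N$. Since $1/p_j\le2^{j+1}$,

$$\mathbb E\langle\mu_t,z_t^2\rangle=\sum_{j=0}^L\frac{\mathbb E\langle\mu_t,(\hat\ell_{2^j}-\hat\ell_{2^{j-1}})^2\rangle}{p_j}\le2+\sum_{j=1}^L2^{j+1}\cdot2\Big(\frac V{2^j}+\frac V{2^{j-1}}\Big)\le14VL.\tag{4}$$

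Since $\mathbb Ez_t=\mathbb E\hat\ell_N$, the bias statements of Lemma 4.1 give

$$J_{i_t}(\nu)-J_{i_t}(\mu_t)=\langle\mu_t-\nu,\ell\rangle\le\mathbb E\langle\mu_t-\nu,z_t\rangle+V/N .$$

**Step 2: The learner (Theorem 4.2).** We have $|z_t|\le N$, so (3) applies with $\lambda=1/N$. The expected regret is therefore at most

$$\mathrm{Reg}:=Nd+\frac{15\,TVL}{N}.$$

Because $T\ge Xd$, the chosen $N$ satisfies $2\le N\le4\sqrt{TX/d}\,\ln(eT)\le4T\ln(eT)$. Hence $L$ and $\ln(eN)$ are $O(\ln(eT))$, and both terms of $\mathrm{Reg}$ are $O(\sqrt{XdT}\ln(eT))$. Each round uses $1+L/2$ episodes in expectation. ∎

**Step 3: The task sampler.** Let $\bar u_{t,i}=(1-\gamma_i(\mu_t))/2\in[0,1]$ and $b_{t,i}=\alpha/(q_{t,i}+\alpha)$. Write $\mathbb E_t$ for expectation given the first $t-1$ rounds. Then

$$\mathbb E_tu_{t,i}=\bar u_{t,i}(1-b_{t,i}),\qquad \alpha\,\mathbb E_tu_{t,i}^2\le\bar u_{t,i}(1-b_{t,i})b_{t,i},\qquad 0\le\alpha u_{t,i}\le1.$$

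It follows that $\mathbb E_te^{\alpha u_{t,i}}\le1+\alpha\bar u_{t,i}(1-b_{t,i}^2)\le e^{\alpha\bar u_{t,i}}$. Multiplying over rounds, summing over tasks and applying Jensen's inequality gives

$$\mathbb E\max_i\sum_t(u_{t,i}-\bar u_{t,i})\le\frac{\ln k}{\alpha}.$$

We also have $\mathbb E_t\langle q_t,u_t^2\rangle\le k$ and $\mathbb E_t\langle q_t,u_t\rangle\ge\langle q_t,\bar u_t\rangle-\alpha k$. Combining these bounds with (3),

$$\mathbb E\Big[\sum_t\langle q_t,\bar u_t\rangle-\min_i\sum_t\bar u_{t,i}\Big]\le\frac{2\ln k}{\alpha}+2\alpha kT\le4\sqrt{kT\ln(2k)}.$$

In terms of signed gaps, this says

$$\mathbb E\max_i\sum_t\gamma_i(\mu_t)\le\mathbb E\sum_t\gamma_{i_t}(\mu_t)+8\sqrt{kT\ln(2k)}.\tag{5}$$

**Step 4: Combining the players (Theorem 4.3).** Let $\nu$ attain $\gamma^*=\min_{\nu\in\Delta(\Pi)}\max_i\gamma_i(\nu)$. By Step 2, $\mathbb E\sum_t\gamma_{i_t}(\mu_t)\le T\gamma^*+\mathrm{Reg}$. Set $E=\max_i\gamma_i(\bar\mu)-\gamma^*$, which is nonnegative because $\bar\mu\in\Delta(\Pi)$. Signed gaps are linear in the mixture, so (5) gives

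$$\mathbb EE\le\mathrm{Reg}/T+8\sqrt{k\ln(2k)/T}.$$

Finally, $\max_ig_i(\bar\mu)\le\max\{\gamma^*,0\}+E=\mathrm{OPT}+E$. Taking $T=\widetilde O((Xd+k)/\epsilon^2)$ completes the proof. ∎

**Step 5: Unequal sizes (Corollary 4.4).** We use Theorem 1 of Zhang et al. (2023). For a time-inhomogeneous tabular MDP with total reward in $[0,H]$, their algorithm has regret

$$O\Big(\sqrt{SAH^3K\log^5(SAHK/\delta)}\Big)$$

over $K$ episodes with probability at least $1-\delta$. Rescale the rewards and take the uniform mixture of its policies. This gives an $\epsilon/3$-optimal policy for task $i$ from $\widetilde O(X_i/\epsilon^2)$ episodes, with failure probability $\epsilon/(3k)$. Such a policy has gap at most $\mathrm{OPT}+\epsilon/3$.

Do this for each $i\le\min\{d,k\}$. If $k>d$, run Algorithm 1 on the remaining tasks with $X=X_{d+1}$ and target accuracy $\epsilon/3$. Removing tasks cannot increase $\mathrm{OPT}$. The largest gap is therefore at most

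$$\mathrm{OPT}+\epsilon/3+E+\mathbf 1\{\text{a separate run fails}\},$$

whose expectation is at most $\mathrm{OPT}+\epsilon$. The cost bound follows from $dX_{d+1}\le X_1+\dots+X_d$. ∎

## Appendix C: Extensions

### C.1 Large State Spaces (Theorem 4.5)

**Step 1: Confidence sets.** This step is the usual likelihood argument (see Agarwal et al., 2020). Fix a round, with mixture $\mu$ and true model $P$. Put $\beta=\ln(2HMN(L+1))$. For $n\in\{1,2,4,\dots,N\}$, let $\mathcal C_n$ contain the models whose log-likelihood on the step-$h$ outcomes of the first $n$ episodes is within $\beta$ of the maximum, for every $h$.

Fix a model $P'$ and a step $h$. Let $\Lambda$ be the likelihood ratio of $P'$ to $P$ on these outcomes, and let

$$\rho=\mathbb E_{x\sim d_h^\mu}\Big[1-\sum_y\sqrt{P'_x(y)P_x(y)}\Big].$$

Then $\mathbb E\Lambda\le1$ and $\mathbb E\sqrt\Lambda\le e^{-n\rho}$. Markov's inequality gives $\Pr(\Lambda>e^\beta)\le e^{-\beta}$. It also gives $\Pr(\Lambda\ge e^{-\beta})\le e^{-\beta}$ whenever $n\rho\ge3\beta/2$. Squared total variation is at most twice the bracketed quantity. By a union bound, with probability at least $1-1/N$, every $\mathcal C_n$ contains $P$ and

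$$\mathbb E_{x\sim d_h^\mu}\mathrm{TV}(P'_x,P_x)^2\le3\beta/n\qquad\text{for all }n,\ h\text{ and }P'\in\mathcal C_n.\tag{6}$$

**Step 2: The evaluator.** Let $\hat\ell_n(\pi)$ be the smallest loss of $\pi$ over models in $\mathcal C_1\cap\mathcal C_2\cap\mathcal C_4\cap\dots\cap\mathcal C_n$. If this set is empty, let $\hat\ell_n(\pi)=1$. The estimate is nondecreasing in $n$, so $z_t\ge0$.

The mixture $\mu$ has full support. Define $\chi_h(\pi)=\sum_xd_h^\pi(x)^2/d_h^\mu(x)$, summing over $x$ with $d_h^\mu(x)>0$. Couple the trajectories of two models step by step and apply Cauchy–Schwarz to (6). On the event of Step 1, this gives

$$0\le\ell(\pi)-\hat\ell_n(\pi)\le\sum_h\sqrt{3\beta\chi_h(\pi)/n}.$$

Moreover, $\langle\mu,\chi_h\rangle\le\sum_x\max_\pi d_h^\pi(x)\le C$. Including the failure event, we obtain

$$\mathbb E\langle\mu,(\hat\ell_n-\ell)^2\rangle\le V/n,\qquad V:=3H^2C\beta+1.$$

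Hence (4) holds with this $V$. The biases satisfy $\langle\mu,\ell-\mathbb E\hat\ell_N\rangle\le\sqrt{V/N}$ and $\mathbb E\hat\ell_N\le\ell+1/N$.

**Step 3: Regret.** Since $z_t\ge0$, inequality (3) holds for every $\lambda>0$. The expected regret is at most

$$d/\lambda+14\lambda TVL+T\big(\sqrt{V/N}+1/N\big).$$

Choose a power of two $N\in(T,2T]$ and $\lambda=\sqrt{d/(TVL)}$. The bound becomes $O(\sqrt{dTVL})$, with $1+L/2=O(\ln(eT))$ episodes per round. Steps 3 and 4 of Appendix B apply unchanged. ∎

### C.2 Continuous Task Sets (Theorem 4.6)

In round $t$, we draw a task exactly from the maximizer $q_t\propto p_0e^{\eta\gamma_i(\mu_t)}$. We use the Poisson construction of Dughmi et al. (2017), repeating the following trial until it accepts.

1. Draw $i\sim p_0$ and $n\sim\mathrm{Poisson}(\eta)$.
2. Run $n$ episodes of $\mu_t$ on task $i$, with returns $R_1,\dots,R_n$.
3. Accept with probability $e^{-\eta(1-J_i^{\rm ref})}\prod_{j\le n}(1-R_j)$.

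Given $i$, the product has mean $\mathbb E(1-J_i(\mu_t))^n=e^{-\eta J_i(\mu_t)}$. The acceptance probability is thus $e^{\eta(\gamma_i(\mu_t)-1)}\ge e^{-2\eta}$, and the accepted task has law $q_t$. By Wald's identity, the trials use at most $\eta e^{2\eta}$ episodes in expectation. Now run one round of the learner on the accepted task, with fresh episodes.

The distribution $q_t$ is optimal in the definition of $\Phi_\eta(\mu_t)$ and admissible in that of $\Phi_\eta(\nu)$. Therefore

$$\Phi_\eta(\mu_t)-\Phi_\eta(\nu)\le\mathbb E_{i\sim q_t}\big[J_i(\nu)-J_i(\mu_t)\big].$$

For $\eta=0$, this holds with equality and $q_t=p_0$. Convexity of $\Phi_\eta$ and Theorem 4.2 give $\mathbb E\Phi_\eta(\bar\mu)-\Phi_\eta(\nu)\le\mathrm{Reg}/T$. Take $T=\widetilde O(Xd/\epsilon^2)$. ∎

## Appendix D: Lower Bounds

Set $\Delta=16\epsilon\le1/4$. A *tree task* of depth $D$ is a deterministic binary tree with $B=2^D$ leaves. The last action selects a leaf and yields a Bernoulli reward, and all other rewards are zero. The task has $2^{D-1}$ states and size $D2^D$.

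Unless stated otherwise, every leaf has mean $1/2$, except one *needle* with mean $1/2+\Delta$. The reference is then $1/2+\Delta$. An output *finds* the needle if it reaches the needle with probability greater than $1/2$. Otherwise its gap is at least $8\epsilon$. By Markov's inequality, an $\epsilon$-accurate algorithm finds the needle with probability at least $7/8$ on a feasible instance.

The next lemma is the standard bandit change of measure (Auer et al., 2002; Domingues et al., 2021).

**Lemma D.1.** *Fix the algorithm's inputs and all tasks other than a tree task $i$. Let $\mathcal Z$ be a set of at least 8 leaves of task $i$. Write $\mathbb P_z$ for the law with needle $z$, and $\mathbb P_0$ for the law with no needle. Let $N_i$ count the episodes on task $i$. If the algorithm finds $z$ with $\mathbb P_z$-probability at least $7/8$ for every $z\in\mathcal Z$, then*

$$\frac1{|\mathcal Z|}\sum_{z\in\mathcal Z}\mathbb E_zN_i\ge\frac{|\mathcal Z|}{64\Delta^2},\qquad \mathbb E_0N_i\ge\frac{|\mathcal Z|}{4\Delta^2}.$$

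*Proof.* Halt the algorithm without output just before it exceeds $n$ episodes on task $i$ or $m$ episodes in total. Let $\mathcal E_z$ be the event that this halted algorithm finds $z$. These events are disjoint. Let $N_{i,z}$ count its visits to leaf $z$.

We have $\mathrm{kl}(\frac12,\frac12\pm\Delta)\le4\Delta^2$. The chain rule and Pinsker's inequality give

$$\mathbb P_z(\mathcal E_z)\le\mathbb P_0(\mathcal E_z)+\sqrt{2\Delta^2\,\mathbb E_0N_{i,z}} .$$

Average over $z$, use concavity of the square root, and let $m\to\infty$. For the original algorithm, this yields

$$\frac1{|\mathcal Z|}\sum_z\mathbb P_z(\text{finds }z,\ N_i\le n)\le\frac18+\sqrt{\frac{2\Delta^2\min\{n,\mathbb E_0N_i\}}{|\mathcal Z|}} .$$

For $n=|\mathcal Z|/(32\Delta^2)$, the right side is at most $3/8$. Thus $N_i>n$ with average probability at least $1/2$, which proves the first bound. Letting $n\to\infty$ proves the second. ∎

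### D.1 Proof of Theorem 5.1

For each $i$, take the deepest tree of size at most $X_i$. Its number of leaves satisfies

$$\max\{16,\ X_i/(2\log_2X_i)\}\le B_i\le X_i .$$

**Step 1: The largest tasks.** Let $r=\min\{k,\lfloor d/\log_2X_1\rfloor\}$. Make the first $r$ tasks trees with independent uniform needles. Give the other tasks zero rewards and zero references. Let $\Pi$ contain one policy for each tuple of leaves. Then $|\Pi|\le X_1^r\le2^d$, and every instance is feasible.

For each $i\le r$, condition on the other needles and apply the first bound of Lemma D.1. Summing over $i$, the average cost is at least $\sum_{i\le r}B_i/(64\Delta^2)$. The sizes are sorted and $r\ge\min\{d,k\}/(2\log_2X_1)$, so this gives the first term of (a).

**Step 2: Checking every task.** Let each task have one step, two actions and reference $1/2$. Let $\Pi$ consist of the two constant policies. In the base instance, all rewards are Bernoulli with mean $1/2$. If the algorithm has cost $n$ on this instance, then some task $i$ receives at most $n/k$ episodes in expectation.

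For one of the two actions $a$, the event "the output plays $a$ in task $i$ with probability at least $1/2$" has probability at least $1/2$. Lower the mean of that action in task $i$ to $1/2-\Delta$. The instance remains feasible, and the event now implies a gap of at least $8\epsilon$. Its probability is therefore at most $1/8$. Pinsker's inequality gives $3/8\le\sqrt{2\Delta^2n/k}$, so $n=\Omega(k/\epsilon^2)$. Steps 1 and 2 prove (a).

**Step 3: Hidden references.** Make all $k$ tasks trees. Let $\Pi$ have $B_1\le2^d$ policies, where policy $z$ plays leaf $z\bmod B_i$ in task $i$. Consider the instance with no needles, and the instances with a single needle in a single task. Each is feasible when the references are the optimal returns.

The algorithm receives the same inputs on all these instances. The second bound of Lemma D.1 therefore applies to every task. The cost on the instance with no needles is at least $\sum_iB_i/(4\Delta^2)$, which proves (b).

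**Step 4: Non-adaptive allocation.** Keep the trees and the class from Step 3, and set every reference to $1/2+\Delta$. For a given $i$, place a needle in task $i$ and give every leaf of every other task mean $1/2+\Delta$. These instances are feasible and have identical inputs.

A non-adaptive algorithm has the same value of $\mathbb EN_i$ on all of them. By Lemma D.1, $\mathbb EN_i\ge B_i/(64\Delta^2)$ for each $i$. Summing gives the first claim of (c). With equal allocation, every task receives at least $B_1/(64\Delta^2)$ episodes in expectation, which gives the second. ∎

### D.2 Proof of Theorem 5.2

Let $D=\log_2(2S)$ and $r=\min\{k,\lfloor S/(2D)\rfloor\}\ge1$. The first $r$ tasks are trees of depth $D$. The others have zero rewards and zero references.

**Step 1: Embedding the trees.** At step $h$, divide the $S$ states into $b_h=S/2^{h-1}$ blocks of $2^{h-1}$ states each. Task $i$ places its step-$h$ nodes in block $i\bmod b_h$. States outside its tree are unreachable in that task.

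Call a tuple of needles *compatible* if no two of their paths use the same state at the same step. For a compatible tuple, one deterministic Markov policy follows all $r$ paths without seeing the task index. That policy is optimal in every task.

**Step 2: Counting the available leaves.** Fix the needles of all tasks except $i$. At step $h$, fewer than $r/b_h$ other tasks share a block with task $i$. Each of their paths occupies one node of that block, and so excludes a fraction $2^{-(h-1)}$ of the leaves of task $i$. The total excluded fraction is at most

$$\sum_{h=1}^D\frac{r}{b_h}\,2^{-(h-1)}=\frac{Dr}{S}\le\frac12 .$$

At least $S$ of the $2S$ leaves remain available. The same count shows that a compatible tuple can be built one task at a time.

**Step 3: Summing over tasks.** Draw a compatible tuple uniformly. Given the other needles, the needle of task $i$ is uniform on at least $S\ge8$ available leaves. The transitions, the references and $\Pi$ do not depend on the tuple. Lemma D.1 gives $\mathbb EN_i\ge S/(64\Delta^2)$ for every $i\le r$. The average cost is therefore at least

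$$\frac{rS}{64\Delta^2}=\Omega\big(\min\{k,\ S/\log S\}\cdot S/\epsilon^2\big). \qquad ∎$$
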